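\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tP}{\widetilde{P}}

\title{2D Eigenvalues and the Distance to Instability:\\
A Quadratic Lower Bound for Restarted Local Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai compute the distance to instability of a stable complex
$m\times m$ matrix by a local 2D-eigenvalue solve, optionally followed by a
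Hamiltonian validation. We determine the worst-case order of the number of
validations when each failure leads to a restart. In our model, arithmetic is
exact, the local solver is exact descent, and no level above the best known
value is tested. The method sees only the rightmost eigenvalue, the computed
local minima, and the imaginary Hamiltonian eigenvalues and sublevel sets at
the tested levels. For sufficiently small tolerances, depending on $m$, every
deterministic rule for choosing levels and restart points needs $m^2/8-O(m)$
validations. The bound remains quadratic with multiple starts and a fixed
number of endpoint derivatives. The midpoint rule needs $m^2/4-O(m)$
validations, while every rule that tests the best known value needs at most
$7m^2/16+1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the distance to instability (DTI) of a stable matrix
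$\hA\in\C^{m\times m}$, namely
\begin{equation}\label{eq:dti}
\beta(\hA)=\min_{\mu\in\R}\sigma(\mu),\qquad
\sigma(\mu)=\sigma_{\min}(\hA-\mu\ii I).
\end{equation}
Every local minimum $(\mu,\lambda)$ of $\sigma$ solves, with a suitable vector
$x$, the 2D eigenvalue problem
\[
(A-\mu C)x=\lambda x,\quad x^HCx=0,\quad x^Hx=1,\qquad
A=\begin{bmatrix}0&\hA\\ \hA^H&0\end{bmatrix},\quad
C=\begin{bmatrix}0&\ii I\\ -\ii I&0\end{bmatrix},
\]
see \cite[Theorem~5.1]{PartI}. Lu, Su and Bai \cite[Algorithm~3]{PartII} apply a
2D Rayleigh quotient iteration (2DRQI) to this problem, starting from the
imaginary part of the rightmost eigenvalue of $\hA$. They stop when a backward
error is small. This error vanishes at all local minima, so global optimality
requires a separate validation. That step uses the fact \cite{Byers} that
$\mu\ii$ is an eigenvalue of
\[
G(\lambda)=\begin{bmatrix}\hA&-\lambda I\\ \lambda I&-\hA^H\end{bmatrix}
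\]
exactly when $\lambda>0$ is a singular value of $\hA-\mu\ii I$. Because of its
cost, validation is optional in \cite{PartII}.

A failed validation reveals where $\sigma$ takes smaller values, and the local
solver can be restarted there. This idea appears in He and Watson \cite{HW};
see also \cite{FS}. Benner and Mitchell \cite{BM} combine local optimization
with the midpoint rule of \cite{BB,BS} and the cubic interpolation rule of
\cite{GVV}. Such hybrid methods often need only one or two large eigenvalue
computations in practice \cite{Mitchell}. They terminate because there are
finitely many local minima, and algebraic counts of critical points, as in
\cite{Plestenjak}, are of order $m^2$. A count of local minima gives no lower
bound on the work, however, since one validation may rule out nearly all of
them. We are not aware of an earlier superlinear lower bound on the number of
restarts.

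In this paper, we show that no restart rule avoids a quadratic worst case. We
assume exact arithmetic and replace the local solver by exact descent. The
method is deterministic, never tests a level above its best value, and learns
about $\hA$ only through the data listed in Section~\ref{sec:model}. In this
model we prove the following.
\begin{itemize}
\item For sufficiently small tolerances, depending on $m$, every method with one
start per round needs $m^2/8-O(m)$ validations on some matrix. With any fixed
number of starts per round and $\rho$ derivatives at the endpoints of each
sublevel set, it needs $m^2/(4\rho+12)-O(m)$ (Theorem~\ref{thm:main}).
\item The midpoint method needs $m^2/4-O(m)$ validations on some matrix
(Theorem~\ref{thm:mid}).
\item Every method that tests its best value finishes within $7m^2/16+1$
validations (Theorem~\ref{thm:upper}). B\'ezout's theorem alone gives the
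constant $1/2$.
\end{itemize}

The lower bound is an adversary argument in the sense of \cite{NY}. Its main
difficulty is that order $m^2$ answers, given one at a time, must be reproduced
exactly by one matrix of size $m$. We build the characteristic curve first and
obtain the matrix from the Helton--Vinnikov theorem \cite{HV,LPR}. Building a
curve by successive small perturbations near a conic is Hilbert's method. It was
used in \cite{ABL} to place quadratically many inflection points on one oval of
a hyperbolic curve. The upper bound adapts Petrowsky's use of the Euler--Jacobi
formula \cite{Petrowsky}.

Section~\ref{sec:model} defines restart methods. Section~\ref{sec:poly}
introduces the polynomials used by the adversary, and Section~\ref{sec:real}
turns them into stable matrices. The lower and upper bounds are proved in
Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:concl} lists what
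remains open.

\section{Restart methods}\label{sec:model}

In this section, we specify the two operations available to a method. The
function $\sigma$ is continuous and semialgebraic, tends to infinity with
$|\mu|$, and takes each value at most $2m$ times. Hence it consists of finitely
many strictly monotone pieces. Fix integers $\rho\ge0$ and $K\ge1$.

\begin{definition}
A {\em local solve} from $\xi\in\R$ follows $\sigma$ downhill from $\xi$ and
returns the first local minimizer $\nu$ and the value $\sigma(\nu)$. At a local
maximizer, either direction may be taken.

A {\em validation} at a level $\lambda>0$ returns the set of purely imaginary
eigenvalues of $G(\lambda)$ and the set
$\Omega(\lambda)=\{\mu\mid\sigma(\mu)<\lambda\}$. It also returns the first
$\rho$ derivatives of $\sigma$ at each endpoint of $\Omega(\lambda)$ where
$\sigma$ is a simple singular value. The validation {\em fails} if
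$\Omega(\lambda)\neq\emptyset$.
\end{definition}

A {\em restart method} has the form of Algorithm~\ref{alg:restart}. Each choice
in it is an arbitrary deterministic function of $m$ and of all the data returned
so far. One pass through the loop is a {\em round}.

\begin{algorithm}[htbp]
\caption{DTI by local descent with restarts}\label{alg:restart}
\begin{algorithmic}[1]
\STATE obtain a rightmost eigenvalue of $\hA$;
\STATE run a local solve from its imaginary part, and let $\hl$ be the value found;
\REPEAT
\STATE choose a level $0<\lambda\le\hl$ and validate it;
\IF{the validation fails}
\STATE choose $K$ points, not necessarily distinct, in the closure of $\Omega(\lambda)$;
\STATE run a local solve from each, and let $\hl$ be the smallest value found;
\ENDIF
\UNTIL{the method chooses to stop}
\end{algorithmic}
\end{algorithm}

We add three comments on the scope of this model.
\begin{enumerate}
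\item The level $(1-{\tt reltol})\hl$ of \cite{PartII} is allowed, and so are
bisection levels. Restarts from endpoints or midpoints use $\rho=0$, and cubic
interpolation uses $\rho=1$. How a method chooses among several intervals will
not matter, because only one interval is offered in our examples.
\item Exact descent is an idealization. We make no claim about the global
behavior of the 2DRQI itself. The restart rule does not see singular vectors or
the intermediate values computed during a local solve.
\item Some restriction on the information is necessary. The determinant
$\det(G(\lambda)-\mu\ii I)$ is a polynomial of degree $m$ in $\mu$ and
$t=\mu^2-\lambda^2$, so it is determined by its restrictions to more than $m/2$
of the parabolas $\lambda=\mathrm{const}$. Thus $\lfloor m/2\rfloor+1$ {\em
complete} spectra of $G(\lambda)$ determine $\beta(\hA)$ in principle.
\end{enumerate}

\section{Admissible polynomials}\label{sec:poly}

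Our examples will satisfy $\sigma^2\approx1-\kappa h$ on the region of interest,
where $\kappa>0$ is small and $h(\mu)$ is the largest zero of a polynomial
$P(\mu,\cdot)$. Descent for $\sigma$ is then ascent for $h$. While the method is
running, $h$ has a pole at a point $c$. Each round lowers the order of the pole
by a fixed amount and creates a new local maximum beside it. When the order is
used up, we raise the degree of $P(\mu,\cdot)$ by one and obtain a new pole of
high order.

\subsection{Definition and basic properties}

Fix $r\ge2$, and let $\V$ be the space of real polynomials
\[
P(\mu,u)=\sum_{i=0}^rD_i(\mu)u^i,\qquad \deg D_i\le4(r-i).
\]
For $c\in\R$, write $x=\mu-c$. Let $\V(c,j,l)$ be the subspace in which $D_i=0$
for $i>j$ and $x^l$ divides $D_j$. The functions
$\overline D_i=D_i/(1+\mu^2)^{2(r-i)}$ are continuous on the circle
$\R\cup\{\infty\}$.

\begin{definition}\label{def:adm}
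Let $1\le j\le r$. Let $l\ge2$ be even if $j<r$, and let $l=0$ if $j=r$. A
polynomial $P\in\V(c,j,l)$ is {\em admissible of type $(c,j,l)$} if
\begin{itemize}
\item[(i)] for $i\le j$, the coefficient $\alpha_i$ of $\mu^{4(r-i)}$ in $D_i$ is
positive;
\item[(ii)] for $i<j$, $D_i$ has exactly two real zeros, both simple, and the
intervals $U_i=\{D_i<0\}$ satisfy $\overline{U_i}\subset U_{i-1}$ for
$1\le i<j$ and $c\in U_{j-1}$;
\item[(iii)] $D_j=x^lR$, where $R>0$ on $\R$;
\item[(iv)] for every $\mu\in\R\cup\{\infty\}$, the binary form
$\sum_{i\le j}\overline D_i(\mu)u^iv^{j-i}$ has $j$ distinct zeros on the real
projective line.
\end{itemize}
It is {\em complete} if $j=r$. Its {\em height} $h(\mu)$ is the largest zero of
$P(\mu,\cdot)$, except that $h(c)=+\infty$ if $j<r$.
\end{definition}

For fixed $j$ and $l$, these conditions are open in $(c,D_0,\dots,D_{j-1},R)$.
For (iv), this follows from the compactness of the circle. By (ii) and (iii),
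the coefficients of $P(\mu,\cdot)$ have at most one sign change, so there is at
most one positive zero. Consequently, for $w>0$,
\begin{equation}\label{eq:sign}
P(\mu,w)<0\iff h(\mu)>w,\qquad P(\mu,w)=0\iff h(\mu)=w.
\end{equation}
If $j<r$, then $D_j(c)=0>D_{j-1}(c)$. Apply the implicit function theorem to
$D_j+D_{j-1}v+\dots+D_0v^j=0$ at $(\mu,v)=(c,0)$. It shows that $v=1/h$ extends
holomorphically to a disc around $c$, with
\begin{equation}\label{eq:v}
v=D_j\,e,\qquad e=-(D_{j-1}+D_{j-2}v+\dots+D_0v^{j-1})^{-1},\qquad e(c)>0.
\end{equation}
On a fixed small disc, $v$ and $e$ depend continuously on $D_0,\dots,D_j$.

Suppose that $0<h(\mu_0)<\infty$, and let $\gamma$ be the Taylor polynomial of
$h$ of order $k$ at $\mu_0$. To {\em pin $h$ at $\mu_0$ to order $k$} is to
impose on $Q\in\V$ the $k+1$ linear equations
\begin{equation}\label{eq:pin}
Q(\mu,\gamma(\mu))=O\big((\mu-\mu_0)^{k+1}\big).
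\end{equation}
A finite system $Z$ of such equations is {\em free} for $P$ if $P$ satisfies it
and the equations are linearly independent on $\V(c,j,l)$. In that case every
$Q\in\V$ has a correction
\[
[Q]\in Q+\V(c,j,l)
\]
that satisfies $Z$ and depends linearly on $Q$.

The answers of the adversary will be based on two kinds of statements about $P$.
\begin{itemize}
\item A {\em level record} $(w,a,b)$, with $w>0$ and $a<b$, states that
\begin{equation}\label{eq:level}
P(\mu,w)=(\mu-a)(\mu-b)F(\mu)\prod_{\nu}(\mu-\nu)^2,\qquad F>0\ \text{on }\R.
\end{equation}
The product is over a possibly empty set of points outside $[a,b]$. By
\eqref{eq:sign}, these points are nondegenerate local maximizers of $h$, and
$\{h>w\}=(a,b)$.
\item An {\em ascent record} $(\xi,\nu)$ states that $0<h<\infty$ on the closed
segment from $\xi$ to $\nu$, that $h'(\nu)=0>h''(\nu)$, and that $h'\neq0$ on the
rest of the segment.
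\end{itemize}

\begin{lemma}\label{lem:persist}
Suppose that a record holds for an admissible $P$. Pin $h$ to order at least $0$
at its points $a,b$ and to order $1$ at its points $\nu$. Then the record holds
for every admissible $\tP$, of any type, that satisfies these equations and is
sufficiently close to $P$.
\end{lemma}
\begin{proof}
The pins preserve the linear factors in \eqref{eq:level}. The remaining factor is
close to $F$ and has the same degree, so it is positive.

On a compact set where $0<h<\infty$, the simple zero $h$ persists, and by
\eqref{eq:sign} it is the new height. Thus $\widetilde h\to h$ there, with all
derivatives, as $\tP\to P$. Together with $\widetilde h'(\nu)=0$, this preserves
an ascent record.
\end{proof}

\subsection{Moving and renewing the pole}

Let $J$ be a compact interval with $c$ in its interior. We say that $h$ is {\em
peaked} on $J$ if $h>0$ and $xh'<0$ on $J\setminus\{c\}$.

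\begin{lemma}\label{lem:move}
Let $P$ be admissible of type $(c,j,l)$ with $j<r$, and let $Z$ be free for $P$.
Arbitrarily close to $P$ there are admissible polynomials $\tP$, for which $Z$ is
free, of each of the following types:
\begin{itemize}
\item[(a)] $(\widetilde c,j,l)$, with $\widetilde c$ close to $c$ and outside any
given finite set;
\item[(b)] $(c,j+1,N)$, with $N=4(r-j-1)$.
\end{itemize}
If $h$ is peaked on $J$, then so is $\widetilde h$, provided that $N>0$ in (b).
\end{lemma}
\begin{proof}
For (a), the space $\V(\widetilde c,j,l)$ has a basis that depends continuously
on $\widetilde c$. Hence $Z$ stays independent on it and has a solution that tends
to $P$ as $\widetilde c\to c$. This solution is admissible by openness.

For (b), we take
\[
P_1=P-\eta[u^j],\qquad \tP=P_1+\epsilon[x^Nu^{j+1}],
\]
choosing first $\eta>0$ and then $\epsilon>0$ small. The polynomial $P_1$
satisfies (i), (ii) and (iv). Its top coefficient is $x^lR_1-\eta$ with $R_1$
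close to $R$. This coefficient has exactly two real zeros. They are simple, lie
on opposite sides of $c$, and tend to $c$ as $\eta\to0$. Therefore $\tP$
satisfies (i)--(iii) for the new type. The system $Z$ remains free because
$\V(c,j,l)\subset\V(c,j+1,N)$.

To verify (iv), regard $P_1$ as a form of degree $j+1$. Its zeros are real and
distinct, except for a double zero at $v=0$ when $\mu$ is one of the two zeros
just found. Near these two values of $\mu$, consider
\[
v^{j+1}\tP(\mu,1/v)=\epsilon x^N+\widetilde D_jv+\widetilde D_{j-1}v^2+\cdots.
\]
It is positive at $v=0$. Since $\widetilde D_{j-1}<0$, it is negative at
$v=\pm v_0$ for a fixed small $v_0$, on a neighborhood of the two values that
does not depend on $\epsilon$. So the double zero splits into two distinct real
zeros. All simple zeros persist by compactness, which proves (iv).

It remains to show that $\widetilde h$ is peaked. In both cases we can write
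\[
\Psi\equiv\tP/u^{j-1}=X+Y-\eta u+T,\qquad
X=\epsilon x^Nu^2,\quad Y=x^lR_2u,\quad T=\sum_{i<j}\widetilde D_iu^{i-j+1},
\]
with $R_2$ close to $R$. In case (a), $\eta=\epsilon=0$ and
$x=\mu-\widetilde c$. Since $D_{j-1}(c)<0$ and $P(c,u)<0$ for $u>0$, there are
$u_0>0$ and a neighborhood of $c$ on which, for all $\tP$ close enough to $P$,
\[
\widetilde h>u_0,\qquad |xR_2'/R_2|\le1,\qquad
-T>|xT_\mu|\quad\text{for }u\ge u_0.
\]
At $u=\widetilde h(\mu)$ we have $X,Y\ge0$ and $X+Y\ge-T$. Hence
\[
x\Psi_\mu=NX+(l+xR_2'/R_2)Y+xT_\mu\ge X+Y-|xT_\mu|>0.
\]
As $\Psi_u>0$ at the largest zero, $x\widetilde h'<0$ on this punctured
neighborhood. On the rest of $J$, it follows from $\widetilde h'\to h'$.
\end{proof}

\subsection{Inserting a local maximum}

The next lemma creates a trap for the local solver. It also supplies enough new
coefficients to pin the following answers.

\begin{lemma}\label{lem:spike}
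Let $P$ be admissible of type $(c,j,l)$, let $Z$ be free for $P$, and let $h$ be
peaked on $J$. Let $d\ge2$ be even with $l\ge d+2$. Select one side of $c$; if
$d\ge4$, both sides may be selected. Then there are a neighborhood $\mathcal N$
of $c$ and admissible polynomials $P_\delta$ of type $(c,j,l-d)$, with
$P_\delta\to P$ as $\delta\downarrow0$, such that the following hold for small
$\delta$.
\begin{itemize}
\item[(a)] On each selected side, $h_\delta$ has exactly two critical points in
$J$: a nondegenerate local maximizer and, nearer to $c$, a local minimizer. They
tend to $c$ and their heights tend to infinity. On an unselected side there is
no critical point in $J$.
\item[(b)] $Z$ is free for $P_\delta$. It stays free after adding any system of at
most $d$ equations that pin $h_\delta$ at distinct points of
$\mathcal N\setminus\{c\}$.
\end{itemize}
\end{lemma}
\begin{proof}
For one side or both sides, respectively, put
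\[
\psi(y)=\big((y\mp1)^2-\theta^2\big)(1+y^2)^{d/2-1}\quad\text{or}\quad
\psi(y)=\big((y^2-1)^2-\theta^2\big)(1+y^2)^{d/2-2}.
\]
Define
\[
\phi(y)=l\int_0^ys^{l-d-1}\psi(s)\,ds=y^{l-d}q(y),
\]
so that $q$ is monic of degree $d$. If $\theta=0$, then $q>0$ on $\R$, because
$\psi\ge0$, $\psi(0)>0$ and $l-d-1$ is odd. Fix $\theta\in(0,1)$ so small that
$q$ is still positive, and set
\[
\pi_\delta(x)=R(c)\big(\delta^dq(x/\delta)-x^d\big),\qquad
P_\delta=P+[x^{l-d}\pi_\delta(x)u^j].
\]
Then $P_\delta\to P$, and the top coefficient of $P_\delta$ is
\begin{equation}\label{eq:top}
x^{l-d}\Big(R(c)\,\delta^dq(x/\delta)+x^d\big(R_\delta(\mu)-R(c)\big)\Big),
\qquad R_\delta\to R.
\end{equation}
We have $\delta^dq(x/\delta)\ge c_0(x^d+\delta^d)$ for some $c_0>0$. So the
bracket in \eqref{eq:top} is positive on a fixed neighborhood of $c$. It is
positive elsewhere because it tends to $x^dR$ and has the same degree. Thus
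(iii) holds, and (i), (ii) and (iv) hold by openness.

We now prove (a). Take a small disc around $c$ whose closure contains no zero of
$v'$ other than the zero of order $l-1$ at $c$. By Hurwitz's theorem,
$v_\delta'$ has exactly $l-1$ zeros in it. By \eqref{eq:v} and \eqref{eq:top},
\[
\delta^{-l}v_\delta(c+\delta y)\to R(c)e(c)\phi(y)
\]
locally uniformly on $\C$. Hence $l-d-1$ of these zeros are at $c$, and the other
$d$ converge, in the variable $y$, to the zeros of $\psi$. Simple real zeros of
$\psi$ give simple real zeros, and nonreal ones give nonreal zeros. This proves
(a) inside the disc. On the rest of $J$ we use $h_\delta'\to h'$.

For (b), consider the $d$-dimensional space
$W=\{[x^{l-d}\pi(x)u^j]\mid\deg\pi<d\}$, all of whose elements satisfy $Z$. For
$Q=\sum_iE_iu^i\in W$, let
\[
\Phi_\delta(Q)=x^{d-l}v_\delta^j\,Q(\mu,1/v_\delta)
=x^{d-l}E_j+x^{d-l}v_\delta\big(E_{j-1}+\dots+E_0v_\delta^{j-1}\big).
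\]
By \eqref{eq:v}, this function is holomorphic in the disc. As $\delta\to0$, it
converges to a function of the form $\pi(x)+O(x^d)$.

We claim that, for some $\mathcal N$ and all small $\delta$, $\Phi_\delta(Q)$ has
fewer than $d$ zeros in $\mathcal N$, counted with multiplicity, whenever
$Q\neq0$. Otherwise there are $\delta_k\to0$ and $Q_k\in W$ of norm one such that
$d$ zeros of $\Phi_{\delta_k}(Q_k)$ tend to $c$. A subsequential limit then
vanishes to order $d$ at $c$. This forces $\pi=0$, a contradiction.

The new equations are Hermite interpolation conditions on $\Phi_\delta(Q)$, so
by the claim they are independent on $W$. Since $Z$ vanishes on $W$ and is
independent on $\V(c,j,l)$, the combined system is independent on
$\V(c,j,l)+W=\V(c,j,l-d)$.
\end{proof}

\section{From polynomials to stable matrices}\label{sec:real}

In this section, we realize a small deformation of a complete polynomial by a
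stable matrix. A real form $p$ is {\em hyperbolic} with respect to a vector $f$
if $p(f)\ne0$ and $s\mapsto p(y+sf)$ has only real zeros for every real $y$. We
use three known results.
\begin{itemize}
\item[(H1)] A form that is hyperbolic with respect to $f$ is hyperbolic with
respect to every vector in the connected component of $\{p\neq0\}$ containing
$f$ \cite{Garding}.
\item[(H2)] If a form $p(z,\mu,t)$ of degree $k$ is hyperbolic with respect to
$(0,0,1)$, then $p=p(0,0,1)\det(tI+\mu B_1+zB_0)$ for some real symmetric
$k\times k$ matrices $B_0,B_1$ \cite{HV,LPR}.
\item[(H3)] A monic Hermitian quadratic matrix polynomial that is positive
definite on $\R$ equals $(M-\mu I)^H(M-\mu I)$ for real $\mu$, for some $M$ with
spectrum in the open upper half-plane \cite[Chapter~12]{GLR}.
\end{itemize}

Given $P\in\V$, define a form $\widehat D_i(z,\mu,t)$ of degree $2(r-i)$ by
replacing each monomial $\mu^{2k+k'}$ of $D_i$, where $k'\in\{0,1\}$, with
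$t^k\mu^{k'}z^{2(r-i)-k-k'}$. Then $\widehat D_i(1,\mu,\mu^2)=D_i(\mu)$. For
$\kappa>0$, put
\begin{equation}\label{eq:lift}
p^\kappa(z,\mu,t)=\sum_{i=0}^r\widehat D_i(z,\mu,t)
\Big(\frac{tz-\mu^2}{\kappa}\Big)^i,\qquad
P^\kappa(\mu,u)=p^\kappa(1,\mu,\mu^2+\kappa u).
\end{equation}
The form $p^\kappa$ has degree $2r$. The polynomial $P^\kappa$ depends linearly
on $P$, has degree at most $4r$ in $\mu$, and tends to $P$ coefficientwise as
$\kappa\to0$.

\begin{proposition}\label{prop:real}
Let $P$ be complete and admissible with $P(2,1)>0$, and let
$m\in\{2r+1,2r+2\}$. Let $P_n\to P$ in $\V$ and $\kappa_n\downarrow0$. For large
$n$, all zeros of $P_n^{\kappa_n}(\mu,\cdot)$ are real for real $\mu$. Denote the
largest by $h_n(\mu)$. There is a stable $\hA_n\in\C^{m\times m}$ such that:
\begin{itemize}
\item[(a)] Its unique rightmost eigenvalue is $-\sqrt{1-\kappa_n}+2\ii$, and $2$
is a local minimizer of $\sigma$ with value $\sqrt{1-\kappa_n}$.
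\item[(b)] For $1\le w<1/\kappa_n$, the number $\sqrt{1-\kappa_nw}$ is a singular
value of $\hA_n-\mu\ii I$ if and only if $P_n^{\kappa_n}(\mu,w)=0$ or
$(\mu,w)=(2,1)$. Moreover, $\sigma^2=1-\kappa_nh_n$ near each point where
$h_n\ge1$, and $\sigma^2\ge1-\kappa_n$ wherever $h_n<1$.
\item[(c)] On compact subsets of $\{h>0\}$, the zero $h_n$ is simple and tends to
$h$ with all derivatives. Also, $\max h_n\to\max h$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\kappa=\kappa_n$, and let $p$ be the form \eqref{eq:lift} built from
$P_n$. We first show that $p$ is hyperbolic. Let $f=(1,0,1)$. Then $p(f)\ne0$ for
large $n$, since $\kappa^rp(f)\to\alpha_r$. On the ray
\[
f+s(\cos\vartheta,\sin\vartheta,-\cos\vartheta),\qquad s>0,
\]
we have $tz-\mu^2=1-s^2$. Substitute $s=\sqrt{1-\kappa u}$. Uniformly in
$\vartheta$ and in bounded $u$, the values of $p$ then tend to
\[
\sum_{i=0}^r4^{r-i}\,\overline D_i\big(\tan(\vartheta/2)\big)\,u^i.
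\]
By (iv), this polynomial has $r$ distinct real zeros. So for large $n$, every ray
carries $r$ distinct zeros of $p$. Two opposite rays account for all $2r$ zeros
on their line, and hence $p$ is hyperbolic with respect to $f$.

For $\vartheta=\pi$, the limit has positive coefficients by (i). Its zeros are
negative, which means $s>1$. Thus $p$ does not vanish on the segment from $f$ to
$(0,0,2)$. By (H1) and (H2),
\[
P_n^\kappa(\mu,u)=p(0,0,1)\det\big(L(\mu)+\kappa uI\big),\qquad
L(\mu)=\mu^2I+\mu B_1+B_0,
\]
with real symmetric $B_0,B_1$ of size $2r$.

Next, fix any $u_*>\max h$. The polynomial $P(\cdot,u_*)$ is positive and has
degree $4r$, so $P_n^\kappa(\cdot,u_*)$ is positive for large $n$. The matrix
$L(\mu)+\kappa u_*I$ is therefore nonsingular on $\R$. It is positive definite for
large $|\mu|$, and hence for all real $\mu$. This gives $h_n<u_*$. Since
$P(\mu,u)>0$ for $u>h(\mu)$, statement (c) now follows from the implicit function
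theorem. In the same way, $h(2)<1$ gives $h_n(2)<1$.

Since $\kappa u_*<1$ for large $n$, (H3) gives
$I+L(\mu)=(M-\mu I)^H(M-\mu I)$. The eigenvalues of $M$ are zeros of
$P_n^\kappa(\cdot,1/\kappa)$, and
\[
\kappa^rP_n^\kappa(\kappa^{-1/4}y,1/\kappa)\to\sum_{i=0}^r\alpha_iy^{4(r-i)}.
\]
The limit has degree $4r$ and no real zero. Thus the imaginary parts of all
eigenvalues of $M$ tend to $+\infty$. Take
\[
\hA_n=\operatorname{diag}\big(\ii M,\ -\sqrt{1-\kappa}+2\ii\big),
\]
with one more diagonal entry $-2$ if $m=2r+2$. The squared singular values of
$\hA_n-\mu\ii I$ are the numbers $1-\kappa u$ with $P_n^\kappa(\mu,u)=0$, the
number $1-\kappa+(\mu-2)^2$, and possibly $4+\mu^2$. Statements (a) and (b)
follow.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $r=\lfloor(m-1)/2\rfloor$. For even $d\ge2$, define
\begin{equation}\label{eq:S}
S(m,d)=\sum_{i=1}^{r-1}\Big\lfloor\frac{4i-2}{d}\Big\rfloor=\frac{m^2}{2d}-O(m).
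\end{equation}
A pole of order $4i$ allows $\lfloor(4i-2)/d\rfloor$ applications of
Lemma~\ref{lem:spike}. Lemma~\ref{lem:move}(b) then replaces it by a pole of order
$4(i-1)$. Starting from the order $4(r-1)$, we can therefore apply
Lemma~\ref{lem:spike} a total of $S(m,d)$ times.

\subsection{Arbitrary restart rules}

\begin{theorem}\label{thm:main}
Let $d=2\rho+4$ if $K=1$ and $d=2\rho+6$ if $K\ge2$. Assume that
$S=S(m,d)\ge1$. Then there is $\tau>0$, depending only on $m$, $\rho$ and $K$,
with the following property. For every restart method, there are stable matrices
$\hA^{(1)},\hA^{(2)}\in\C^{m\times m}$ that return identical data during the
initialization and the first $S$ rounds, and
\begin{equation}\label{eq:gap}
\beta(\hA^{(1)})<(1-\tau)\hl,\qquad
\beta(\hA^{(2)})<(1-\tau)\beta(\hA^{(1)}),
\end{equation}
where $\hl$ is the best value after these rounds. Each set $\Omega(\lambda)$
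returned in these rounds is empty or a single interval.
\end{theorem}

Thus, after $S$ rounds, the method has not found the DTI, and its data do not
determine it. For $K=1$ and $\rho=0$, we have $S=(r-1)(r-2)/2=m^2/8-O(m)$.

\begin{proof}
A method that stops early can be continued arbitrarily, so we consider only
methods that perform $S$ rounds. Suppose that the theorem is false. Then for
every $n\ge2$ there is a method $\mathcal M_n$ for which the conclusion fails
with $\tau=n^{-2}$. Put $\kappa_n=1/n$. We will answer all these methods from one
evolving polynomial $P$, passing to a subsequence finitely many times. Afterwards
we will find matrices that return exactly the answers given.

\smallskip\noindent{\em Initialization.}
We give $\mathcal M_n$ the eigenvalue $-\sqrt{1-\kappa_n}+2\ii$ and the local
minimum $(2,\sqrt{1-\kappa_n})$. We set $\hu=1$, $Z=\emptyset$ and
\begin{equation}\label{eq:start}
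P=\mu^{4r}-1+\mu^{4r-4}u,\qquad h=\mu^{4-4r}-\mu^4.
\end{equation}
This polynomial is admissible of type $(0,1,4r-4)$.

Between rounds, $P$ is admissible with $j<r$, and the best value of
$\mathcal M_n$ is $\sqrt{1-\kappa_n\hu}$. We maintain the following properties.
\begin{itemize}
\item[(I1)] $P(2,1)>0$, all records made so far hold for $P$, and the system $Z$
of their pins is free for $P$.
\item[(I2)] For every $w\ge\hu$ there is a level record $(w,a,b)$ with $h$ peaked
on $[a,b]$. Its double zeros are the previously pinned maximizers of height $w$.
The system $Z$ stays free after pinning $h$ at $a$ and $b$ to order $\rho$.
\end{itemize}
Both hold for \eqref{eq:start}. The independence follows from Hermite
interpolation with $D_0$ alone, since $S\ge1$ implies $2\rho+2\le4r$. Every later
perturbation is taken so small that $P(2,1)>0$ and all existing records are
preserved. This is possible by Lemma~\ref{lem:persist}.

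\smallskip\noindent{\em One round.}
The method $\mathcal M_n$ chooses a level $\lambda_n=\sqrt{1-\kappa_nw_n}$ with
$w_n\ge\hu$. Along a subsequence, $w_n\to w\in[\hu,\infty]$. If $w=\infty$, we
answer that $\Omega(\lambda_n)$ is empty and that there are no imaginary
eigenvalues. Nothing else changes.

If $w<\infty$, we make the level record $(w,a,b)$ from (I2) and add the pins at
$a$ and $b$ to $Z$. Our answer is as follows. The set $\Omega(\lambda_n)$ is
$(a,b)$. The imaginary eigenvalues are $a\ii$, $b\ii$, and $\nu\ii$ for each
previously reported minimizer $\nu$ of value exactly $\lambda_n$. The derivatives
at an endpoint are those of
\begin{equation}\label{eq:jet}
\sqrt{1-\kappa_n\gamma_n},\qquad \gamma_n=\gamma+w_n-w,
\end{equation}
where $\gamma$ is the Taylor polynomial of the pin at that endpoint.

The method now chooses $K$ points in $[a,b]$. Along a subsequence, they converge
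to points $\xi_1,\dots,\xi_K$. We modify $P$ in three steps, with $J=[a,b]$.
\begin{enumerate}
\item By Lemma~\ref{lem:move}(a), move $c$ off the set $\{\xi_1,\dots,\xi_K\}$.
\item If $l<d+2$, renew the pole by Lemma~\ref{lem:move}(b). The count following
\eqref{eq:S} shows that then $l\ge d+2$.
\item Apply Lemma~\ref{lem:spike}, selecting exactly those sides of $c$ that
contain some $\xi_k$.
\end{enumerate}
For small $\delta$, each $\xi_k$ forms an ascent record with the new maximizer
$\nu$ on its side. We make these records and pin each new maximizer to order $1$.
We answer the local solve with $(\nu,\sqrt{1-\kappa_nh(\nu)})$. Finally, $\hu$
becomes the largest height of a new maximizer.

We check the invariants. Outside $J$ we still have $h\le w$. For small $\delta$,
we have $\hu>w$ and $\{h\ge\hu\}\subset\mathcal N$. By
Lemma~\ref{lem:spike}(a), $h$ crosses any level $w'\ge\hu$ exactly once on each
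side of $c$, nearer to $c$ than all critical points on that side. Otherwise it
meets this level only at new maximizers of height $w'$. This gives the record in
(I2). The new maximizers use two equations if $K=1$ and at most four otherwise,
and the next two endpoints use $2\rho+2$. The total is at most $d$, so
Lemma~\ref{lem:spike}(b) gives the independence in (I1) and (I2).

\smallskip\noindent{\em Completion.}
After $S$ rounds, repeated use of Lemma~\ref{lem:move}(b) gives a complete
polynomial that satisfies (I1). Before completion, $h$ is unbounded near $c$. By
taking the perturbations small enough, we can therefore make the maximum height
after completion exceed any given number. We choose two completions whose maximum
heights $H_1,H_2$ satisfy $\hu<H_1<H_2$.

\smallskip\noindent{\em Exact realization.}
Let $P$ be either completion. Form a system $Z_n$ from $Z$ by replacing $Q$ with
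$Q^{\kappa_n}$ in \eqref{eq:pin}, and by replacing $\gamma$ with $\gamma_n$ in the
endpoint pins. These linear equations on $\V$ converge to the equations $Z$,
which are independent. Hence $Z_n$ has a solution $P_n$ with $P_n\to P$. Let
$\hA_n$ and $h_n$ be given by Proposition~\ref{prop:real}. By part (c), $h_n$ has
exactly the prescribed values and derivatives at all pinned points. We verify
that $\hA_n$ returns all our answers to $\mathcal M_n$ for large $n$.

The initial data are correct by Proposition~\ref{prop:real}(a). In a round with
$w=\infty$, eventually $w_n>\max\{1,\max h_n\}$, so the empty answer is correct.

In a round with $w<\infty$, the polynomial $P_n^{\kappa_n}(\cdot,w_n)$ tends to
\eqref{eq:level} and has the same degree. Its real zeros are thus the simple
zeros $a,b$ and possibly some zeros near the points $\nu$ in \eqref{eq:level}.
Each such $\nu$ is the strict maximizer of $h_n$ on a fixed neighborhood. It was
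reported before this round, so $h_n(\nu)\le w_n$. Hence the only possible zero
near $\nu$ is $\nu$ itself, and it occurs exactly when $h_n(\nu)=w_n$. It follows
that $\{h_n>w_n\}=(a,b)$. By Proposition~\ref{prop:real}(b), the sublevel set, the
imaginary eigenvalues and the derivatives \eqref{eq:jet} are all correct.

Near the segment of an ascent record $(\xi_k,\nu)$, we have $h_n\to h$ in $C^2$
and $h_n'(\nu)=0$. The actual starting points tend to $\xi_k$, so descent from
them ends at $\nu$, with the reported value.

We have obtained two matrices that return identical data to $\mathcal M_n$, with
\[
\hl^2=1-\frac{\hu}{n},\qquad
\beta(\hA_n^{(k)})^2=1-\frac{H_k+o(1)}{n}\quad(k=1,2).
\]
For large $n$ in the subsequence, they satisfy \eqref{eq:gap} with
$\tau=n^{-2}$. This contradicts the choice of $\mathcal M_n$.
\end{proof}

\subsection{The midpoint rule}

The {\em midpoint method} tests $\lambda=\hl$, restarts from the midpoint of an
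interval of $\Omega(\hl)$, and stops when a validation succeeds. Its choices are
continuous in the data, so old answers need not be matched exactly. This doubles
the lower bound.

\begin{theorem}\label{thm:mid}
For every $m\ge5$ there is a stable $\hA\in\C^{m\times m}$ on which the midpoint
method performs at least $(r-1)^2+2=m^2/4-O(m)$ validations.
\end{theorem}
\begin{proof}
Consider a finite run of the method on $h$, starting at height $1$, in which
every round is described by a level record and an ascent record. Suppose that
the only double zero in each level record is the maximizer found in the preceding
round. Such a run persists under small perturbations of $P$, with slightly changed
data. Indeed, a nondegenerate maximizer and its height vary continuously. At the
new height, the double zero and the two simple zeros in \eqref{eq:level} persist,
and the remaining factor stays positive. The midpoint therefore varies
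continuously, and ascent from it reaches the next perturbed maximizer.

Start from \eqref{eq:start}. In each round, take the level record at $w=\hu$. Let
$Z$ consist only of the pins of order $0$ at $a,b$ and of order $1$ at the latest
maximizer, if there is one. These are at most four equations, and they are
independent by Hermite interpolation with $D_0$. Perform the three steps in the
proof of Theorem~\ref{thm:main} with $\xi_1=(a+b)/2$ and $d=2$. Take the
perturbations so small that the earlier run and the inequality $P(2,1)>0$
persist. Lemma~\ref{lem:spike}(a) supplies the ascent record and the next level
record, with $h$ peaked on the new interval.

This gives $S(m,2)=(r-1)^2$ rounds. Complete $P$ so that the run persists and
$\max h>\hu$, and apply Proposition~\ref{prop:real} with $P_n=P$. The argument of
the first paragraph also applies to $P^{\kappa_n}$ and $h_n$. For large $n$, the
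method thus has $(r-1)^2$ failed validations on $\hA_n$ and has not reached the
global minimum. Its next validation fails too, and at least one more is needed.
\end{proof}

\section{An upper bound}\label{sec:upper}

In this section, we show that the order $m^2$ cannot be increased. We use the
Euler--Jacobi formula \cite[Chapter~5]{GH}: if two polynomials of degree $m$ on
$\C^2$ meet transversally in $m^2$ points and have Jacobian determinant $\Delta$,
then the sum of $F/\Delta$ over these points is zero for every polynomial $F$ of
degree at most $2m-3$.

\begin{theorem}\label{thm:upper}
Let $\hA\in\C^{m\times m}$ be stable and let $k=\lceil m/2\rceil$. The number
$N_{\min}$ of local minimizers of $\sigma$ satisfies
\[
N_{\min}\le1+\frac12\Big(m^2-\binom{k+1}{2}\Big)\le\frac{7}{16}m^2+1.
\]
A restart method that always tests $\lambda=\hl$ finds and certifies
$\beta(\hA)$ within $N_{\min}$ validations.
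\end{theorem}
\begin{proof}
Each failed validation leads to a local minimum of strictly smaller value, which
gives the last statement.

For the count, note that $\sigma^2$ is the smallest eigenvalue of
$L(\mu)=\mu^2I+\mu B_1+B_0$ with Hermitian $B_0,B_1$. Its local minima are strict,
so their number cannot decrease under a small perturbation of $(B_0,B_1)$. Put
\[
p(\mu,t)=\det(tI+\mu B_1+B_0),\qquad
\partial=\partial_\mu+2\mu\partial_t,\qquad q=\partial p.
\]
The eigenvalues of $L(\mu)$ are the values of $s=\mu^2-t$ on the curve $p=0$.

We first pass to general position. A general plane curve has such a determinantal
equation with complex matrices \cite{Dixon}, and Hermitian pairs are Zariski dense
among complex pairs. So we may assume that the complex curve is smooth and that
$B_1$ has distinct eigenvalues. Replacing $B_1$ with $B_1+\epsilon I$ adds
$\epsilon\mu$ to $s$. Where $d\mu=0$ we have $ds\neq0$. Choosing $-\epsilon$ to be
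a small real regular value of $ds/d\mu$, we may thus assume that all critical
points of $s$ are nondegenerate.

These critical points are the common zeros of $p$ and $q$. They are transversal
intersections, and $p_t\ne0$ at each of them. The leading forms of $p$ and $q$ are
$p_m=\det(tI+\mu B_1)$ and $2\mu\,\partial_tp_m$. Both have degree $m$, and they
have no common projective zero. Hence the set $\Sigma$ of critical points has
exactly $m^2$ elements. On $\Sigma$, we have
$\Delta=p_\mu q_t-p_tq_\mu=-p_t\,\partial q$. Since $\deg\partial q\le m$, the
Euler--Jacobi formula with $F=g^2\partial q$ gives
\begin{equation}\label{eq:EJ}
\sum_{\zeta\in\Sigma}\frac{g(\zeta)^2}{p_t(\zeta)}=0
\qquad\text{whenever }\deg g\le k-2.
\end{equation}

By smoothness, the eigenvalues $s_1(\mu)<\dots<s_m(\mu)$ of $L(\mu)$ are distinct
for real $\mu$. On the $j$th eigencurve, $p_t=\prod_{i\ne j}(s_i-s_j)$ has sign
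$(-1)^{j-1}$. Let $N_{\rm e}$ be the number of real critical points on the
even-numbered curves, and let $N_{\rm c}$ be the number of nonreal conjugate pairs
in $\Sigma$. We claim that
\begin{equation}\label{eq:waste}
N_{\rm e}+N_{\rm c}\ge\binom k2.
\end{equation}

The real polynomials of degree at most $k-2$ form a space of dimension
$\binom k2$. If \eqref{eq:waste} fails, some nonzero $g$ in this space vanishes at
the $N_{\rm e}$ points and makes $g(\zeta)/\sqrt{p_t(\zeta)}$ real at one point of
each nonreal pair. Every term of \eqref{eq:EJ} is then nonnegative, so $g$
vanishes on all of $\Sigma$. But $p$ and $q$ are coprime, so some combination
$p+\eta q$ is coprime to $g$. B\'ezout's theorem gives $m^2\le m(k-2)$, which is
impossible. This proves \eqref{eq:waste}.

The first eigencurve has $2N_{\min}-1$ critical points. Each of the other $k-1$
odd-numbered curves has at least one. Therefore
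\[
m^2\ge(2N_{\min}-1)+(k-1)+N_{\rm e}+2N_{\rm c}
\ge2N_{\min}-2+\binom{k+1}2.
\]
The stated bounds follow, since $\binom{k+1}2\ge m^2/8$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For the restart methods of Section~\ref{sec:model}, with $\rho$ fixed, the optimal
worst-case number of validations for the exact DTI is $\Theta(m^2)$. The lower
bound holds with the initial guess recommended in \cite{PartII}, and no choice of
test levels or restart points removes it. We have not determined the leading
constant. For $K=1$ and $\rho=0$ it lies between $1/8$ and $7/16$, and for the
midpoint method it lies between $1/4$ and $7/16$.

Our matrices involve many widely separated scales, and the proof gives no
explicit value of the tolerance $\tau$. The results rule out a subquadratic bound
that is independent of the tolerance. They do not predict slow behavior in double
precision. It remains open whether the lower bound extends to randomized methods,
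to tests above the best known value, or to the 2DRQI itself as the local solver.

\begin{thebibliography}{99}\small
\bibitem{ABL} A.~Arroyo, E.~Brugall\'e and L.~L\'opez de Medrano, \emph{On
maximally inflected hyperbolic curves}, arXiv:1311.3947, 2013.
\bibitem{BM} P.~Benner and T.~Mitchell, \emph{Faster and more accurate computation
of the $\mathcal H_\infty$ norm via optimization}, SIAM J. Sci. Comput., 40 (2018).
\bibitem{BB} S.~Boyd and V.~Balakrishnan, \emph{A regularity result for the
singular values of a transfer matrix and a quadratically convergent algorithm for
computing its $L_\infty$-norm}, Systems Control Lett., 15 (1990).
\bibitem{BS} N.~A. Bruinsma and M.~Steinbuch, \emph{A fast algorithm to compute the
$H_\infty$-norm of a transfer function matrix}, Systems Control Lett., 14 (1990).
\bibitem{Byers} R.~Byers, \emph{A bisection method for measuring the distance of a
stable matrix to the unstable matrices}, SIAM J. Sci. Statist. Comput., 9 (1988).
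\bibitem{Dixon} A.~C. Dixon, \emph{Note on the reduction of a ternary quantic to a
symmetrical determinant}, Proc. Cambridge Philos. Soc., 11 (1902).
\bibitem{FS} M.~A. Freitag and A.~Spence, \emph{A Newton-based method for the
calculation of the distance to instability}, Linear Algebra Appl., 435 (2011).
\bibitem{Garding} L.~G{\aa}rding, \emph{An inequality for hyperbolic polynomials},
J. Math. Mech., 8 (1959).
\bibitem{GVV} Y.~Genin, P.~Van Dooren and V.~Vermaut, \emph{Convergence of the
calculation of $H_\infty$ norms and related questions}, in Proceedings of MTNS, 1998.
\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman, \emph{Matrix Polynomials},
Academic Press, 1982.
\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry},
Wiley, 1978.
\bibitem{HW} C.~He and G.~A. Watson, \emph{An algorithm for computing the distance
to instability}, SIAM J. Matrix Anal. Appl., 20 (1999).
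\bibitem{HV} J.~W. Helton and V.~Vinnikov, \emph{Linear matrix inequality
representation of sets}, Comm. Pure Appl. Math., 60 (2007).
\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana, \emph{The Lax conjecture
is true}, Proc. Amer. Math. Soc., 133 (2005).
\bibitem{PartII} T.~Lu, Y.~Su and Z.~Bai, \emph{2D eigenvalue problem II: Rayleigh
quotient iteration and applications}, arXiv:2209.12040, 2022. See also SIAM J.
Matrix Anal. Appl., 45 (2024), pp.~1455--1486.
\bibitem{Mitchell} T.~Mitchell, \emph{Convergence rate analysis and improved
iterations for numerical radius computation}, arXiv:2002.00080, 2020.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.
\bibitem{Petrowsky} I.~Petrowsky, \emph{On the topology of real plane algebraic
curves}, Ann. of Math., 39 (1938).
\bibitem{Plestenjak} B.~Plestenjak, \emph{On properties and numerical computation
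of critical points of eigencurves of bivariate matrix pencils}, arXiv:2411.07450,
2024.
\bibitem{PartI} Y.~Su, T.~Lu and Z.~Bai, \emph{2D eigenvalue problems I: Existence
and number of solutions}, arXiv:1911.08109, 2019.
\end{thebibliography}

\end{document}
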